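\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{algorithm}{Algorithm}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\mcM}{\mathcal M}
\newcommand{\mcX}{\mathcal X}
\newcommand{\mcK}{\mathcal K}
\newcommand{\mcE}{\mathcal E}
\newcommand{\fl}{\mathfrak l}
\newcommand{\fh}{\mathfrak h}
\newcommand{\fs}{\mathfrak s}
\newcommand{\fm}{\mathfrak m}
\newcommand{\Sp}{\operatorname{Sp}}
\newcommand{\SpStnp}{\operatorname{SpSt}(2n,2p)}

\begin{document}

\title{Exact symplecticity in finite precision: the sharp rounding exponent at almost every point of the symplectic Stiefel manifold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A retraction that is evaluated in finite precision usually misses the manifold. This work determines how many digits it costs to land on the symplectic Stiefel manifold $\SpStnp$ exactly. For all fixed $1\le p\le n$ and almost every point, the nearest exactly symplectic matrix with $b$ binary places is at distance $2^{-(\theta+o(1))b}$ as $b\to\infty$. Here $\theta=1-\frac{2p-1}{4n-2p+1}$ for $n\ge 2p$ and $\theta=\frac{n(n+1)}{p(4n-2p+1)}$ for $n\le 2p$.

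In the worst case over a large bounded set, the exponent drops to $\frac12$ if $n\ge 2p-1$, and it lies between $\frac13$ and $\frac12$ otherwise. As a consequence, the polar-light retraction and its inverse have bit-exact versions on tangent grids of mesh $2^{-\alpha b}$, for every $\alpha<\theta$, apart from an exponentially small fraction of the grid points. The results with exponent $\theta$ are existence statements, whereas the worst-case upper bounds come from explicit constructions.
\end{abstract}

\section{Introduction}
Computations on a matrix manifold pass between the manifold and its tangent spaces by means of a retraction and its inverse. For the symplectic Stiefel manifold, retractions are developed in \cite{Gao,BZ,PengGao}. Closed-form inverses are available for the Cayley retraction \cite{BZ} and for Zimmermann's polar-light retraction \cite{Zim}, which adapts a construction from \cite{JZ}.

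On a computer, such a pair of maps keeps its promises only approximately. The experiments in \cite{Zim} record four residuals: one for symplecticity, one for tangency and two for the round trips. The size of the first one is identified there as the weak spot of the method. This suggests a question that is independent of any implementation. Can the residuals be made zero with a fixed word length, and how much accuracy must be given up in return?

Let $\mcM_b$ be the set of matrices on $\mcM=\SpStnp$ whose entries are integer multiples of $2^{-b}$. We call them \emph{exact points}. The best possible rounding error at $U\in\mcM$ is
\[
 e_b(U)=\min_{U'\in\mcM_b}\|U-U'\|_2 .
\]
Our main result, Theorem \ref{thm:main}, says that for all $1\le p\le n$ and almost every $U$, we have $e_b(U)=2^{-(\theta+o(1))b}$ with
\begin{equation}\label{eq:theta}
 \theta=\begin{cases}
 1-\dfrac{2p-1}{4n-2p+1}, & n\ge 2p,\\[2ex]
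 \dfrac{n(n+1)}{p(4n-2p+1)}, & n\le 2p.
 \end{cases}
\end{equation}
Hence, very tall matrices lose only a fraction of about $(2p-1)/(4n)$ of their digits, while square symplectic matrices lose the fraction $n/(2n+1)$. Theorem \ref{thm:worst} treats the worst case, and Corollary \ref{cor:chart} returns to the four residuals.

In number-theoretic terms, we compute the Diophantine exponent of the $\Z[\frac12]$-points of a homogeneous variety, in the sense of Ghosh, Gorodnik and Nevo \cite{GGN}, and show that it equals the pigeonhole bound. Their spectral estimate \cite[Thm.~1.6]{GGN} cannot give an exponent above $2n/\dim\mcM$, as one sees by applying \cite[Cor.~1.8]{GGN} to the action on nonzero vectors. For $n\ge2$ this is smaller than $\theta$, by a factor that tends to $2p$ as $n\to\infty$. Sardari obtained the optimal almost-everywhere exponent for spheres \cite{SarVar} and the optimal worst-case exponent for quadrics in at least five variables \cite{SarOpt}. Jana and Kamber \cite{JK} study the symmetric space of $\operatorname{SL}_n$. We know of no sharp exponent in the literature for the symplectic Stiefel manifolds with $1<p<n$.

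Our proof starts from an idea that goes back to Ratner \cite{Ratner} and was made effective by Einsiedler, Margulis and Venkatesh \cite{EMV}: two close sheets of a closed orbit, together with a spectral gap, force additional almost-invariance. We apply this idea at every scale down to the pigeonhole scale, and this is what yields a sharp exponent. A difficulty specific to frames is that the tangent space has two invariant parts. They are the components $U^+D$ and $(I-UU^+)D$ that the polar-light retraction treats separately. We first show that close pairs must differ in the second component, and we then reach the first one through commutators.

The worst-case algorithm follows the plan of Sarnak and of Kamber and Varj\'u \cite{KV} for lifting from $\operatorname{SL}_n(\Z/q\Z)$: make some rows primitive, then solve linear equations for the others. The matching lower bound is an instance of the known repulsion near rational points, see the discussions in \cite{KV,SarVar}.

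\section{Background: Symplectic frames and lattices}
As in \cite{Zim}, let $J_n=\left[\begin{smallmatrix}0&I_n\\-I_n&0\end{smallmatrix}\right]$, $U^+=J_p^TU^TJ_n$ and
\[
 \mcM=\{U\in\R^{2n\times 2p}\mid U^TJ_nU=J_p\}.
\]
The base point $E\in\mcM$ consists of the columns $1,\dots,p$ and $n+1,\dots,n+p$ of $I_{2n}$. The group $G=\Sp(2n,\R)$ acts transitively on $\mcM$. We put $\Gamma=\Sp(2n,\Z)$, $q=2^b$ and
\begin{gather*}
 j_1=\max(2p-n,0),\qquad j_2=\max(n-2p,0),\\
 a=n(n+1)-j_2(j_2+1),\\
 d=\dim\mcM=p(4n-2p+1).
\end{gather*}
Then $\theta=a/d$ and $\frac12<\theta<1$.

The notations $A\ll B$ and $A=O(B)$ mean $|A|\le CB$, and $A\asymp B$ means $A\ll B\ll A$. Constants may depend on $n$, $p$, on given compact sets and on the parameters $\delta,\eta,\alpha$ below, but never on $b$. The letter $C$ may change its value from line to line. In asymptotic arguments, $b$ is large.

Split $\R^{2n}=V_1\oplus V_2$, where $V_1$ is the range of $E$ and $V_2$ is its symplectic complement. Let $S_i=\Sp(V_i)$, let $\Gamma_i\subset S_i$ be the subgroup of integer matrices, and let $L=S_1\times S_2\subset G$. The Hamiltonian matrices split into a block-diagonal and an off-diagonal part,
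\[
 \mathfrak{sp}(2n,\R)=\fl\oplus\fh,\qquad \fl=\fs_1\oplus\fs_2,
\]
with $[\fl,\fh]\subset\fh$ and $[\fh,\fh]\subset\fl$. We write $\xi=\xi_\fl+\xi_\fh$ and use the Frobenius norm $|\xi|$. If $p<n$, then $[\fh,\fh]=\fl$, because $\fh+[\fh,\fh]$ is a nonzero ideal of a simple Lie algebra. If $p=n$, then $V_2=0$ and $\fh=0$, and all references to $S_2$ are to be omitted.

The map $\xi\mapsto\xi E$ identifies $\fm=\fs_1\oplus\fh$ with $T_E\mcM$. Under conjugation by $L$,
\[
 \fs_1\cong\operatorname{Sym}^2V_1,\qquad \fh\cong V_1\otimes V_2 .
\]
We call the elements $\pm x\otimes x\in\fs_1$ and $x\otimes z\in\fh$ \emph{simple}. They span the respective spaces.

A lattice is \emph{self-dual} if it equals its dual under the symplectic form, or equivalently, if it has a symplectic basis. We rely on three known facts.

\paragraph*{(F1) Counting lattices}
The number $\nu_j$ of self-dual lattices $N$ with $q\Z^{2j}\subset N\subset q^{-1}\Z^{2j}$ satisfies
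\[
 \nu_j\asymp q^{j(j+1)} .
\]
Indeed, these lattices are sorted by their elementary divisors $2^{\pm k_i}$, where $b\ge k_1\ge\dots\ge k_j\ge0$. By the degree formula for Hecke operators \cite[Sec.~7]{Gross}, the number of lattices of a given type is $\asymp\prod_i 4^{(j-i+1)k_i}$.

\paragraph*{(F2) Uniform decay of correlations}
There are $\sigma>0$ and an $L^2$-Sobolev norm $\mathcal S$ of fixed order with the following property. If $\Delta\subset L$ is a lattice that contains a principal congruence subgroup of $\Gamma_1\times\Gamma_2$, then smooth functions $f,f'$ of mean zero on the probability space $\Delta\backslash L$ satisfy
\[
 |\langle (s_1,s_2)f,f'\rangle|\ll \bigl(\min_i\|s_i\|_2\bigr)^{-\sigma}\mathcal S(f)\mathcal S(f'),
\]
uniformly in $\Delta$. This rests on Selberg's theorem \cite{Selberg} for factors of rank one and on property (T) otherwise, see \cite{Oh} and \cite[Sec.~6]{EMV}.

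\paragraph*{(F3) No escape of mass}
Consider a congruence quotient of a semisimple group. Let a connected semisimple subgroup be given that has no compact factors and fixes no nonzero vector of the ambient Lie algebra. Then there is a compact set that has mass at least $\frac12$ for the invariant probability measure on each closed finite-volume orbit of this subgroup. This consequence of the work of Dani and Margulis is in \cite[Sec.~3.6]{EMV}.

\section{The rounding error at a typical point}

\subsection{There are at most $O(q^a)$ exact points in a bounded set}
Let $\mathcal N$ be the family of the $\nu_n$ lattices in (F1) for $j=n$. We count the pairs $(U,N)$, where $U$ lies in a compact set $\Omega\subset\mcM$, $N\in\mathcal N$, and the columns of $U$ belong to $N$.

Let $\Omega'$ be a compact neighborhood of $\Omega$. For any self-dual lattice $N$, let $\Phi(N)$ be the number of $U\in\Omega'$ with columns in $N$. The integer points of $\mcM$ form the orbit $\Gamma E$, and the stabilizer $\Gamma_2$ has finite covolume in $S_2$. By unfolding, $\Phi$ therefore has a finite mean on the space $G/\Gamma$ of self-dual lattices.

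The principal congruence subgroup $\Gamma(q^2)$ fixes every $N\in\mathcal N$, and $g\mapsto gN$ is an equivariant map from $G/\Gamma(q^2)$ onto $G/\Gamma$. Hence the function $g\mapsto\sum_{N\in\mathcal N}\Phi(gN)$, which is defined on $G/\Gamma$, has mean $O(\nu_n)$. On a fixed neighborhood of the identity, it is at least the number of pairs $(U,N)$. So there are $O(\nu_n)$ pairs.

Next, every $U\in\mcM_b\cap\Omega$ occurs in at least $\nu_{j_2}$ pairs. To see this, identify $\mathcal N$ with the maximal isotropic subgroups of
\[
 A=q^{-1}\Z^{2n}/q\Z^{2n}\cong(\Z/q^2\Z)^{2n}.
\]
The columns of $U$ generate an isotropic subgroup, which settles the case $j_2=0$. If $j_2>0$, place this subgroup in a free direct summand of rank $2p$. On the annihilator of that summand, the form has rank at least $2n-4p$ modulo $2$. Thus the annihilator contains a nondegenerate free summand $A'$ of rank $2j_2$. Extend the subgroup generated by the columns to a maximal isotropic subgroup of $(A')^\perp$, and add any maximal isotropic subgroup of $A'$. This gives $\nu_{j_2}$ lattices.

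Since $\nu_n/\nu_{j_2}\asymp q^a$, we arrive at
\begin{lemma}\label{lem:count}
A compact subset of $\mcM$ contains $O(q^a)$ points of $\mcM_b$.
\end{lemma}

\subsection{A single orbit supplies enough exact points}
\paragraph*{Ansatz}
The set $\mcM_b$ is invariant under $\Gamma$ from the left and under $\Gamma_1$ from the right. To use both symmetries, we work on
\[
 \mcX=(\Gamma\times\Gamma_1)\backslash(G\times S_1).
\]
The groups $G$ and $L$ act on $\mcX$ from the right by
\[
 [g,s]\,g'=[gg',s],\qquad [g,s]\star l=[gl,ss_1],
\]
where $l=(s_1,s_2)$. The two actions are related by
\begin{equation}\label{eq:conj}
 (x\exp\xi)\star l=(x\star l)\exp(l^{-1}\xi l).
\end{equation}
To $(g,s)$ we attach the frame $gEs^{-1}\in\mcM$. The $\star$-action does not change this frame. Whether the frame is exact depends only on the class $[g,s]$.

We now choose an exact point. Split $V_i=V_i'\oplus V_i''$ into symplectic coordinate subspaces with $\dim V_i''=2j_i$. Then $\dim V_1'=\dim V_2'$, and at least one $V_i''$ is zero. Let $\iota:V_1'\to V_2'$ identify the integer lattices and reverse the sign of the form. Let $\Lambda$ be the sum of the graph of $\iota$ and coordinate Lagrangians of $V_1''$ and $V_2''$. This is a Lagrangian subspace that does not depend on $q$. The lattice
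\[
 N_q=q\Z^{2n}+q^{-1}(\Lambda\cap\Z^{2n})
\]
is self-dual. Choose $g_q\in G$ with $g_qN_q=\Z^{2n}$. Since $\Z^{2n}\subset q^{-1}N_q$, the frame $g_qE$ is exact. Hence so are all frames attached to the orbit
\[
 Y=[g_q,I]\star L\subset\mcX .
\]

By the definition of $N_q$, the lattice $q^{-1}N_q\cap V_i$ is the sum of $\Z^{2n}\cap V_i'$ and $q^{-1}$ times a self-dual lattice of $V_i''$. A self-dual sublattice contains the dual of this sum. Therefore
\begin{equation}\label{eq:sub}
 q^{-1}N_q\cap V_i \text{ has exactly } \nu_{j_i} \text{ self-dual sublattices.}
\end{equation}

The stabilizer of $[g_q,I]$ is
\[
 \Delta=\{l=(s_1,s_2)\in L\mid s_1\in\Gamma_1,\ lN_q=N_q\}.
\]
It contains the principal congruence subgroup of level $q^2$ of $\Delta_0=\Gamma_1\times\Gamma_2$. The index $[\Delta:\Delta\cap\Delta_0]$ is the size of the $\Delta$-orbit of the lattice $\Z^{2n}\cap V_2$. By \eqref{eq:sub}, it is at most $\nu_{j_2}$.

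The index $[\Delta_0:\Delta\cap\Delta_0]$ is the size of the $\Delta_0$-orbit of $\Lambda$ modulo $q^2$. The differential of the orbit map $l\mapsto l\Lambda$ takes quadratic forms on $V_1$ and $V_2$ and restricts their sum to $\Lambda$. It is surjective, because $\Lambda$ projects injectively to one of the $V_i$. Thus the $2$-adic integer points of $L$, in which $\Delta_0$ is dense, move $\Lambda$ through a fixed open subset of the $2$-adic Lagrangian Grassmannian. This Grassmannian has dimension $n(n+1)/2$, so the open subset meets $\gg q^{n(n+1)}$ classes modulo $q^2$. Dividing the two indices gives $\operatorname{vol}(\Delta\backslash L)\gg q^a$.

Finally, fix the column space of a frame attached to $Y$. It has the form $\gamma g_qV_1$ with $\gamma\in\Gamma$. By \eqref{eq:sub}, the exact frames with this column space span at most $\nu_{j_1}$ different lattices. Two bounded frames $U,U'$ that span the same lattice differ by the bounded integer matrix $U^+U'$. We summarize these findings.
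\begin{lemma}\label{lem:orbit}
The orbit $Y\cong\Delta\backslash L$ is closed and has finite volume $\gg q^a$. The column space of a frame attached to $Y$ is shared by $O(q^{j_1(j_1+1)})$ exact points of any given compact set.
\end{lemma}

Let $\mu$ be the invariant probability measure on $Y$. Fact (F2) applies to it. So does (F3), since $L$ fixes no nonzero vector in the Lie algebra $\fl\oplus\fh\oplus\fs_1$ of $G\times S_1$. We fix a compact set $\mcK\subset\mcX$ with $\mu(\mcK)\ge\frac12$ for all $b$.

\subsection{Close pairs produce prescribed displacements}
For a compact set $S\subset G$, define
\[
 \tau(S)=\inf\ \mathbb P(y'\notin yS),
\]
where the infimum runs over all random pairs $(y,y')$ in which both $y$ and $y'$ have law $\mu$. Reversing and gluing such pairs shows that
\begin{equation}\label{eq:tau}
 \tau(S^{-1})=\tau(S),\qquad \tau(SS')\le\tau(S)+\tau(S').
\end{equation}
Fix $0<\delta<\theta/10$. For a number $0<\eta\le\delta$ that is chosen below, put
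\[
 \lambda=q^{-\eta},\qquad \varepsilon=q^{-\theta+3\delta}.
\]

\paragraph*{Finding close pairs}
Cover $\mcK$ by finitely many charts
\[
 (\zeta,l)\mapsto(x\exp\zeta)\star l,
\]
where $\zeta\in\fm$ and $l\in L$ range over small fixed balls. We take the charts to remain injective on considerably larger balls. One of them has $\mu$-mass $\gg1$. It meets $Y$ in plaques $\zeta=\text{const}$ of equal mass. By Lemma \ref{lem:orbit}, there are $\gg q^a$ plaques.

Divide the range of $\zeta$ into cubes of side $Cq^{-\theta}$. Since $\dim\fm=d$ and $\theta d=a$, the number of cubes is at most half the number of plaques if $C$ is large. So at least half of the plaques can be arranged in disjoint pairs $\zeta\ne\zeta'$ with $|\zeta-\zeta'|\ll q^{-\theta}$. For such a pair, the inverse function theorem gives
\[
 x\exp\zeta\exp\xi'=(x\exp\zeta')\star l',
\]
with $0\ne\xi'\in\fm$, $l'\in L$ and $|\xi'|+\|l'-I\|_2\ll q^{-\theta}$.

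Choose a pair of plaques and a point $y=(x\exp\zeta)\star l$ of its first plaque uniformly at random, and put $\xi=l^{-1}\xi'l$. By \eqref{eq:conj}, $y\exp\xi=(x\exp\zeta')\star(l'l)$. Hence both $y$ and $y\exp\xi$ have densities $O(1)$ with respect to $\mu$, and
\[
 \xi\in\fm,\qquad 0<|\xi|\ll q^{-\theta}.
\]
One of the events $\xi_\fh\ne0$ and $\xi_\fh=0$ has probability at least $\frac12$, and we condition on it. We speak of the \emph{horizontal case} and the \emph{vertical case}, respectively. Put $\hat\xi=\xi_\fh$ in the horizontal case and $\hat\xi=\xi\in\fs_1$ in the vertical case.

\paragraph*{Fixing the direction}
Write $y=[g,s]$ with bounded $g,s$. The frames $U=gEs^{-1}$ and $U'=g\exp(\xi)Es^{-1}$ are exact. In the vertical case, $|\hat\xi|\asymp\|U'-U\|_2$. In the horizontal case, $|\hat\xi|\asymp\|(I-UU^+)U'\|_2$. These matrices are nonzero and have entries in $q^{-3}\Z$, so that $|\hat\xi|\gg q^{-3}$.

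The range of $\hat\xi$ is therefore covered by $O(b\lambda^{-d})$ balls of the form
\begin{equation}\label{eq:cell}
 |\hat\xi-\xi_0|\le\lambda|\xi_0|.
\end{equation}
Condition on the most likely one. The densities of $y$ and $y\exp\xi$ are then $O(\lambda^{-d-1})$.

\paragraph*{Stretching the displacement}
The orthogonal symplectic matrices act transitively on the unit sphere. Hence, for unit vectors $x_0,x\in V_i$ and $T\ge1$, there is $s\in S_i$ with
\begin{equation}\label{eq:stretch}
 s=Txx_0^T+O(1),\qquad \|s\|_2=\|s^{-1}\|_2=T.
\end{equation}

In the horizontal case, let a target $w=\rho\,x\otimes z$ be given, with unit vectors $x,z$ and $\varepsilon\le\rho\ll1$. Let $\varsigma\asymp|\xi_0|$ be the largest singular value of $\xi_0\in V_1\otimes V_2$, with singular vectors $x_0,z_0$. Put
\[
 T_1=q^\delta,\qquad T_2=\rho/(\varsigma T_1)\ge q^\delta,
\]
and choose $s_1,s_2$ by \eqref{eq:stretch} for $(x_0,x,T_1)$ and $(z_0,z,T_2)$. Then
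\[
 (s_1\otimes s_2)\xi_0=w+O(\rho q^{-\delta}),\qquad \|s_1\otimes s_2\|_2\,|\xi_0|\ll\rho .
\]
Let $l_1,l_2\in L$ be independent of each other and of $(y,\xi)$. Give them a smooth density that is supported within distance $\lambda$ of the identity and whose derivatives of any fixed order are bounded by a fixed power of $\lambda^{-1}$. Put
\[
 l=l_1\,(s_1,s_2)^{-1}\,l_2 .
\]
By \eqref{eq:cell}, the $\fh$-part of $l^{-1}\xi l$ is $w+O(\lambda\rho)$. Its $\fl$-part is $O(T_1^2q^{-\theta})$, which is at most $\varepsilon$. Note that the possibly very large factor $T_2$ does not affect the $\fl$-part, because $S_2$ centralizes $\fs_1$.

In the vertical case, let $\varsigma$ be an eigenvalue of $\xi_0\in\operatorname{Sym}^2V_1$ of largest modulus, with unit eigenvector $x_0$. For $w=\operatorname{sign}(\varsigma)\rho\,x\otimes x$ with $\varepsilon\le\rho\ll1$, take $T_1=(\rho/|\varsigma|)^{1/2}\ge q^\delta$ and any $s_2$ of norm $q^\delta$. The same construction gives $l^{-1}\xi l=w+O(\lambda\rho)$ within $\fs_1$.

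\paragraph*{Restoring the laws}
Let $f$ be the density of $y$ or of $y\exp\xi$. Averaging over $l_1$ or over $l_2$ maps $L^2(\mu)$ into the Sobolev space of (F2), with an operator norm bounded by a fixed power of $\lambda^{-1}$. Apply (F2) to the smoothed versions of $f-1$ and of a test function. It follows that the densities of $y\star l$ and $(y\exp\xi)\star l$ differ from $1$ in $L^2(\mu)$ by
\[
 O(\lambda^{-c}q^{-\sigma\delta}),
\]
where $c$ depends only on $n$ and $p$. We fix
\[
 \eta=\min\bigl(\delta,\sigma\delta/(c+1)\bigr),
\]
so that this error is $O(\lambda)$. After a modification on an event of probability $O(\lambda)$, both points have law $\mu$. Outside that event, their displacement is $\exp(l^{-1}\xi l)$, by \eqref{eq:conj}.

Targets with $\rho<\varepsilon$ are served by the trivial pair $y'=y$. The opposite sign in the vertical case follows from \eqref{eq:tau}. This proves
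\begin{lemma}\label{lem:move}
In the horizontal case, every simple $w\in\fh$ with $|w|\le1$ satisfies
\[
 \tau\bigl\{\exp(w+\xi):\ |\xi_\fl|\le\varepsilon,\ |\xi_\fh|\le C(\lambda|w|+\varepsilon)\bigr\}\ll\lambda .
\]
In the vertical case, every simple $w\in\fs_1$ with $|w|\le1$ satisfies
\[
 \tau\bigl\{\exp(w+\xi):\ \xi\in\fs_1,\ |\xi|\le C(\lambda|w|+\varepsilon)\bigr\}\ll\lambda .
\]
\end{lemma}

\subsection{The displacements connect all scales}
Lemma \ref{lem:move} has only the weak relative accuracy $\lambda$. We compensate by using it at a bounded number of successive scales.

Write $|B|$ for the Haar measure of a compact set $B\subset G$. For a Borel set $Z\subset\mcX$, let $\mcE(B)$ be the probability that $yg\in Z$, where $y$ has law $\mu$ and $g$ is independent and uniform in $B$.

\begin{lemma}\label{lem:transfer}
Let $B'$ be covered by $O(|B'|/|B|)$ translates $g_iB$. Suppose that a compact set $W\subset G$ satisfies $\tau(g_iW)\le t$ for all $i$, and $|eB\triangle B|\le t|B|$ for all $e\in W$. Then
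\[
 \mcE(B')\ll\mcE(B)+t,
\]
uniformly in $Z$. The same holds with $S_1$ in place of $G$.
\end{lemma}
\begin{proof}
If $y'=yg_ie$ with $e\in W$, then the proportions of $g\in B$ with $yg_ig\in Z$ and with $y'g\in Z$ differ by at most $t$. Taking expectations over nearly optimal pairs $(y,y')$ gives $\mcE(g_iB)\le\mcE(B)+2t$. Now use $|B'|\,\mcE(B')\le|B|\sum_i\mcE(g_iB)$.
\end{proof}

Assume that we are in the horizontal case, so that $p<n$. We apply Lemma \ref{lem:transfer} to the boxes
\[
 B(v,h)=\{\exp\xi:\ |\xi_\fl|\le v,\ |\xi_\fh|\le h\}.
\]
Two properties of small boxes are needed.

\paragraph*{Stability of products}
Let $h^2\le v$ and $t\le1$. Consider a product of a bounded number of factors $\exp\xi_i\in B(v,h)$. If each $\xi_i$ is changed by at most $tv$ in $\fl$ and $th$ in $\fh$, then the logarithm of the product changes by $O(tv)$ in $\fl$ and by $O(th)$ in $\fh$. This follows from the Baker--Campbell--Hausdorff series, since a bracket lies in $\fl$ or in $\fh$ according to whether it has an even or an odd number of entries from $\fh$.

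In particular, the changed product lies in $gB(Ctv,Cth)$, where $g$ is the original product. Moreover, $B=B(v,h)$ satisfies $BB\subset B(Cv,Ch)$ and
\begin{equation}\label{eq:folner}
 |eB\triangle B|\ll t|B|\quad\text{for } e\in B(tv,th).
\end{equation}
A maximal packing with translates of $B(v/C,h/C)$ now shows the following. A larger box $B'$ of the same kind, or a fixed compact set $B'$ of positive measure, is covered by $O(|B'|/|B|)$ translates $g_iB$ with $g_i\in B'$.

\paragraph*{Generation by simple elements}
Every $g\in B(r^2,r)$ is a product of a bounded number of factors $\exp w$, where $w\in\fh$ is simple and $|w|\ll r$. This is the ball-box theorem \cite[Ch.~2]{Mont} in step two, and we recall the argument.

Take a basis $X_i$ of $\fh$ that consists of simple elements, and choose brackets $[X_i,X_j]$ that form a basis of $\fl$. Let $c_{ij}(u)$ be the group commutator of $\exp(\sqrt{|u|}X_i)$ and $\exp(\sqrt{|u|}X_j)$, taken in reverse order if $u<0$. This is a $C^1$ curve with logarithm $u[X_i,X_j]+O(|u|^{3/2})$. By the inverse function theorem,
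\[
 g=\prod_i\exp(t_iX_i)\prod_{i,j}c_{ij}(u_{ij}),\qquad |t|+|u|\ll r .
\]
Comparing $\fl$-parts gives $|u|\ll r^2+r|u|+|u|^{3/2}$. Hence $|u|\ll r^2$, as required. Since $G$ is connected, the elements of any compact set are also bounded products of factors $\exp w$ with simple $w\in\fh$ and $|w|\le1$.

\paragraph*{The descent}
Put $v_0=\varepsilon/\lambda$, so that
\[
 v_0\le q^{-\theta+4\delta}\le\lambda^6 .
\]
Let $\Omega\subset G$ be a compact set of positive measure. We pass from $\Omega$ to a box of diameter $O(v_0)$ by three kinds of steps. In each step, Lemma \ref{lem:move} and \eqref{eq:tau} give $\tau(g_iW)\ll\lambda$. By \eqref{eq:folner}, Lemma \ref{lem:transfer} then applies with $t\ll\lambda^{1/3}$.
\begin{enumerate}
\item Pass from $\Omega$ to $B(r^2,r)$ with $r=\lambda^{1/3}$. The $g_i\in\Omega$ are bounded products of exponentials of simple elements, and we take $W=B(C\lambda,C\lambda)$.

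\item As long as $r^2>v_0$, pass from $B(r^2,r)$ to $B(r_1^2,r_1)$, where $r_1=\max(\lambda^{1/3}r,\sqrt{v_0})$. The factors of $g_i\in B(r^2,r)$ have size $O(r)$, and $\varepsilon\le\lambda r^2$. So we can take $W=B(C\lambda r^2,C\lambda r)$. These steps end at $B(v_0,\sqrt{v_0})$.

\item For $v_0\le v\ll v_0$ and $v_0<h\le\sqrt{v_0}$, pass from $B(v,h)$ to $B(Cv,h_1)$, where $h_1=\max(\lambda^{1/3}h,v_0)$. Here no commutators are used. Choose an $(h_1/2)$-net of $O((h/h_1)^{\dim\fh})$ points $w_i=\sum_kt_{ik}X_k$ in the ball of radius $h$ in $\fh$, and put $g_i=\prod_k\exp(t_{ik}X_k)$. Let $\exp\xi\in B(v,h)$ and $|\xi_\fh-w_i|\le h_1/2$. The logarithm of $g_i^{-1}\exp\xi$ has $\fl$-part $O(v)$, and its $\fh$-part has norm at most $h_1/2+O(hv)\le h_1$. So the translates $g_iB(Cv,h_1)$ form the required cover. Since $\varepsilon\le\lambda\min(v,h)$, we can take $W=B(C\lambda v,C\lambda h)$.
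\end{enumerate}
The number of steps is $O(1/\eta)$. The last box is $B_0=B(Cv_0,v_0)$, and none of the boxes depends on $Z$. For $Z=\mcX\setminus YB_0$ we have $\mcE(B_0)=0$. Consequently, $\mcE(\Omega)\ll\lambda^{1/3}$.

In the vertical case, we work inside $S_1$ with ordinary balls, and $\Omega\subset S_1$. The simple elements span $\fs_1$. By the inverse function theorem, every element of a small ball of radius $r$ is a bounded product of exponentials of simple elements of size $O(r)$. As before, this extends to $\Omega$, with $r\asymp1$. For $r\ge v_0$, Lemma \ref{lem:move} allows us to take for $W$ the ball of radius $C\lambda r$. Lemma \ref{lem:transfer} then leads from radius $r$ to radius $\max(\lambda^{1/3}r,v_0)$, with $t\ll\lambda^{1/3}$. We end at the ball $B_0\subset S_1$ of radius $v_0$ and obtain $\mcE(\Omega)\ll\lambda^{1/3}$ again.

Because $\mu(\mcK)\ge\frac12$, Fubini's theorem yields
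\begin{lemma}\label{lem:dense}
Let $G'=G$ in the horizontal case and $G'=S_1$ in the vertical case, and let $\Omega\subset G'$ be compact. There is $y\in Y\cap\mcK$ such that all $g\in\Omega$, apart from a set of Haar measure $O(\lambda^{1/3})$, are within distance $O(v_0)$ of the set $\{g'\in G'\mid yg'\in Y\}$.
\end{lemma}

\subsection{The counting bound is attained}
Write the point of Lemma \ref{lem:dense} as $y=[g_0,s_0]$, with $g_0$ and $s_0$ bounded independently of $b$. If $yg'\in Y$, then $g_0g'Es_0^{-1}\in\mcM_b$.

We first rule out the vertical case for $p<n$. In that case, Lemma \ref{lem:dense} provides $\gg v_0^{-p(2p+1)}$ bounded elements $g'\in S_1$ with $yg'\in Y$. Their frames are distinct and have the common column space $g_0V_1$. If this happens for arbitrarily large $b$, then Lemma \ref{lem:orbit} forces
\begin{equation}\label{eq:contra}
 (\theta-4\delta)\,p(2p+1)\le j_1(j_1+1).
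\end{equation}
This is false if $j_1=0$. If $j_1>0$, then $a=n(n+1)$ and $d=p(2p+1)+n^2-j_1^2$. Using $\theta<1$ and $j_1<n$, we find
\[
 \theta p(2p+1)=a-\theta(n^2-j_1^2)\ge n+j_1^2>j_1(j_1+1).
\]
So \eqref{eq:contra} fails for small $\delta$. For $p=n$, on the other hand, $S_1=G$. In all cases, Lemma \ref{lem:dense} therefore holds with $G'=G$, once $\delta$ is small and $b$ is large.

Let a compact subset of $\mcM$ be given. The map $g\mapsto gE$ is a surjective submersion. Hence, for a sufficiently large $\Omega$, the map $g\mapsto g_0gEs_0^{-1}$ sends the Haar measure on $\Omega$ to a measure whose density is bounded below on the given set. This is uniform in the bounded pair $(g_0,s_0)$. Thus $e_b(U)\ll q^{-\theta+4\delta}$ on the given set, apart from a subset of volume $O(q^{-\eta/3})$.

Conversely, by Lemma \ref{lem:count}, the points of a compact set with $e_b(U)\le b^{-1}q^{-\theta}$ have total volume $O(b^{-d})$. Both volumes are summable over $b$, so the Borel--Cantelli lemma applies. After renaming $\delta$, we have reached the main result.

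\begin{theorem}\label{thm:main}
Let $1\le p\le n$, and let $\theta$ be given by \eqref{eq:theta}. For every $\delta>0$ there is $\kappa>0$ such that, for every $K$,
\[
 \operatorname{vol}\{U\in\mcM:\ \|U\|_2\le K,\ e_b(U)>2^{-(\theta-\delta)b}\}\ll2^{-\kappa b}.
\]
For almost every $U\in\SpStnp$,
\[
 \lim_{b\to\infty}\frac{-\log_2e_b(U)}{b}=\theta .
\]
\end{theorem}

The same limit holds for floating-point numbers with $b$-bit significands and unrestricted exponents. Indeed, almost every $U$ has no zero entry. Near such a matrix, the floating-point format contains the fixed-point format with $b-C$ places and is contained in the one with $b+C$ places.

\section{The rounding error in the worst case}
The bound of Theorem \ref{thm:main} does not hold uniformly in $U$. In this section, $\|U\|_2\le K$, and $[\,\cdot\,]_r$ denotes entrywise rounding to multiples of $1/r$.

\subsection{Half of the digits can be lost}
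Let $E+X\in\mcM_b$. Then
\[
 X^TJ_nX=-E^TJ_nX-X^TJ_nE
\]
has entries in $q^{-1}\Z$. So either $\|X\|_2\ge q^{-1/2}$ or $X^TJ_nX=0$.

Take $U=E(\cos t\,I+\sin t\,J_p)$, where $t$ is chosen such that $X_0=U-E$ has norm $s=(2q)^{-1/2}$. Then $X_0^TJ_nX_0=s^2J_p$. Put $e=\|X-X_0\|_2$. The first alternative gives $e\ge q^{-1/2}-s$. The second gives $s^2\le2se+e^2$. In both cases,
\begin{equation}\label{eq:hole}
 e\ge(1-2^{-1/2})\,q^{-1/2}.
\end{equation}

\subsection{Half of the digits can be kept if $n\ge2p-1$}
Put $m=2p-1$ and $r=2^{\lfloor b/2\rfloor}$. We call an integer $(m\times2p)$-matrix \emph{primitive} if it has rank $m$ modulo every prime. The next lemma is a real counterpart of the first step in \cite{KV}.

\begin{lemma}\label{lem:prim}
Every real $(m\times 2p)$-matrix with entries $O(r)$ is within distance $O(\log r)$ of a primitive matrix.
\end{lemma}
\begin{proof}
We choose the rows one at a time. Suppose that $i<m$ rows are fixed and independent modulo every prime. Draw the next row $x$ uniformly from an integer box around its target, with $H$ consecutive values in each coordinate. Call a prime $\ell$ bad if $x$ depends on the previous rows modulo $\ell$. This condition has codimension at least two. The probability that some $\ell\le H$ is bad is therefore at most
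\[
 \sum_{\ell\le H}(1/\ell+1/H)^2\le\pi^2/6-1+o(1)<0.7
\]
for large $H$.

Choose a nonzero $(i\times i)$-minor $D$ of the previous rows, with $D=1$ if $i=0$. Border it by $x$ and by one of two further columns $s,t$. This gives minors $f_s$ and $f_t$, both divisible by every bad prime. The minor $f_s$ is affine in $x_s$ with slope $\pm D$ and does not involve $x_t$, and symmetrically for $f_t$.

There are $O(\log r)$ primes $\ell>H$ that divide $D$, and each is bad with probability at most $1/H$. Also, $\mathbb P(f_s=0)\le1/H$. Finally, fix all coordinates except $x_t$, with $f_s\ne0$. There are $O(\log r)$ primes $\ell>H$ that divide $f_s$ but not $D$, and each divides $f_t$ with probability at most $1/H$. For $H=\lceil C\log r\rceil$, the total failure probability is below $0.8$.
\end{proof}

\paragraph*{Ansatz}
Let $Q$ consist of the rows $1,\dots,m$ of $U$, let $P$ consist of the rows $n+1,\dots,n+m$, and let $W$ collect the other rows. The constraint reads
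\[
 \Psi_Q(P):=Q^TP-P^TQ=J_p-W^TJ_{n-m}W .
\]
It is linear in $P$. We round $Q$ and $W$ to half of the word length and spend the other half on an exact solution for $P$.

We may assume that $\sigma_{\min}(Q)\gg1$. To see this, let $Z_0$ be the symmetric $(n\times n)$-matrix with ones at the positions $(i,p+i)$ and $(p+i,i)$ for $i<p$, and zeros elsewhere. The first $m$ rows of $\left[\begin{smallmatrix}I&Z_0\\0&I\end{smallmatrix}\right]E$ are $[I_m,0]$. By transitivity, the first $m$ rows of $gU$ are independent for some $g\in G$. As $\Gamma$ is Zariski dense in $G$, we can take $g\in\Gamma$. By compactness, finitely many such $g$ give a uniform bound for all $\|U\|_2\le K$. Multiplication by them preserves $\mcM_b$.

If $Q$ has rank $m$, then $\Psi_Q$ maps onto the skew-symmetric matrices. If $Q$ is primitive, this holds over $\Z$. Indeed, a change of basis over $\R$ or $\Z$, respectively, reduces to $Q=[I_m,0]$. There, a preimage is given by the first $m$ rows of the strictly upper triangular part of the target. Over $\R$, the kernel of $\Psi_Q$ has dimension $m(m+1)/2$, so it equals $\{ZQ\mid Z=Z^T\}$. Hence all steps of the following procedure are well defined.

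\begin{algorithm}[Exactly symplectic rounding]\label{alg:round}
\begin{algorithmic}[1]
\REQUIRE $U\in\mcM$ with blocks $Q,P,W$ and $\sigma_{\min}(Q)\gg1$.
\STATE Find a primitive $Q_0=rQ+O(\log r)$ by Lemma \ref{lem:prim}.
\STATE $Q'\leftarrow Q_0/r$, $W'\leftarrow[W]_r$, $A\leftarrow J_p-W'^TJ_{n-m}W'$.
\STATE Solve $\Psi_{Q_0}(P_0)=r^2A$ in integers.
\STATE $P_1\leftarrow$ the solution of $\Psi_{Q'}(P_1)=A$ nearest to $P$.
\STATE Write $P_1-P_0/r=ZQ'$ with $Z=Z^T$.
\STATE $P'\leftarrow P_0/r+[Z]_rQ'$.
\ENSURE The matrix with blocks $Q',P',W'$.
\end{algorithmic}
\end{algorithm}

The output satisfies $\Psi_{Q'}(P')=A$ and has entries in $r^{-2}\Z$, so it lies in $\mcM_b$. We have $\Psi_{Q'}(P)-A=O(b/r)$, and $\Psi_{Q'}$ has a uniformly bounded right inverse. Thus $P_1-P=O(b/r)$. Moreover, $P'-P_1=([Z]_r-Z)Q'=O(1/r)$. The total error is $O(b\,2^{-b/2})$.

\subsection{A third of the digits can always be kept}
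Write $U=gE$ with bounded $g\in G$. It suffices to round $g$. Let
\[
 T_-(Z)=\left[\begin{smallmatrix}I&0\\Z&I\end{smallmatrix}\right],\quad
 T_+(Z)=\left[\begin{smallmatrix}I&Z\\0&I\end{smallmatrix}\right],\quad
 T_0(A)=\left[\begin{smallmatrix}A&0\\0&A^{-T}\end{smallmatrix}\right].
\]
As above, we may multiply by one of finitely many elements of $\Gamma$ to ensure that the upper left block $A$ of $g$ has a bounded inverse. Then $g=T_-(Z_1)T_0(A)T_+(Z_2)$ with bounded symmetric $Z_1,Z_2$.

Now put $r=2^{\lfloor b/3\rfloor}$ and $A'=[A]_r$. Take a Smith decomposition $rA'=F_1\Sigma F_2$, with unimodular $F_i$ and diagonal $\Sigma$. The matrix
\[
 g_*=T_0(F_1)\begin{bmatrix}\Sigma/r&I\\-I&0\end{bmatrix}T_0(F_2)
\]
is symplectic, has entries in $r^{-1}\Z$, and has the upper left block $A'$. Hence $g_*=T_-(Z_1^*)T_0(A')T_+(Z_2^*)$ with symmetric $Z_i^*$. The symplectic matrix
\[
 T_-([Z_1-Z_1^*]_r)\;g_*\;T_+([Z_2-Z_2^*]_r)
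\]
has entries in $r^{-3}\Z$. It equals $T_-(Z_1')T_0(A')T_+(Z_2')$ with $Z_i'=Z_i+O(1/r)$, so it is within $O(1/r)$ of $g$.

Together with \eqref{eq:hole} and Alg.~\ref{alg:round}, this gives
\begin{theorem}\label{thm:worst}
Let $1\le p\le n$ and $K\ge1$. Then
\[
 \tfrac14\,2^{-b/2}\le\sup_{\|U\|_2\le K}e_b(U)\ll
 \begin{cases}
 b\,2^{-b/2},& n\ge2p-1,\\
 2^{-b/3},& n<2p-1.
 \end{cases}
\]
\end{theorem}

\section{Bit-exact forward and reverse retractions}
Let $R^f_U$ and $R^\iota_U$ be the polar-light retraction and its inverse from \cite{Zim}. By smoothness and compactness, there is $\rho>0$ such that, for all $\|U\|_2\le K$, they are mutually inverse and uniformly Lipschitz on the tangent ball of radius $2\rho$ and on its image.

Let the base point $U$ be exact. Fix a basis of $\mathfrak{sp}(2n,\R)$ that consists of integer matrices. By compactness, we can select $d$ of them such that $\Omega_1U,\dots,\Omega_dU$ is a basis of $T_U\mcM$ with uniformly bounded condition number. For $\alpha>0$ and $h=2^{-\lfloor\alpha b\rfloor}$, consider the grid
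\[
 \mathcal T=\Bigl\{D\in h\sum_i\Z\,\Omega_iU:\ \|D\|_2\le\rho\Bigr\}.
\]
It has $\asymp h^{-d}$ elements. They are exactly tangent and have finite binary expansions.

Define $\hat R^f_U(D)$ as a point of $\mcM_b$ nearest to $R^f_U(D)$. Define $\hat R^\iota_U(\tilde U)$ by rounding the coefficients of $R^\iota_U(\tilde U)$ in the above basis to multiples of $h$. Both maps have exactly feasible output.

There is $c>0$ such that $e_b(R^f_U(D))\le ch$ implies
\begin{equation}\label{eq:trip}
 \hat R^\iota_U(\tilde U)=D,\qquad \hat R^f_U(\hat R^\iota_U(\tilde U))=\tilde U
\end{equation}
for $\tilde U=\hat R^f_U(D)$. If \eqref{eq:trip} fails, then $e_b>ch/2$ on the ball of radius $ch/2$ around $R^f_U(D)$. For small $c$, these balls are disjoint, and each has volume $\asymp h^d$. Theorem \ref{thm:main} bounds their total volume. Combining this with Lemma \ref{lem:count} and Theorem \ref{thm:worst}, we obtain

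\begin{corollary}\label{cor:chart}
Let $1\le p\le n$ and $U\in\mcM_b$ with $\|U\|_2\le K$.
\begin{enumerate}
\item If $\alpha<\theta$, then \eqref{eq:trip} holds for all but a fraction $O(2^{-\kappa b})$ of the points $D\in\mathcal T$, for some $\kappa>0$. At these points, all four residuals considered in \cite{Zim} are zero.
\item If $\alpha>\theta$, then any map from $\mathcal T$ to the exact points of a fixed bounded set is injective on at most a fraction $O(2^{-(\alpha-\theta)db})$ of $\mathcal T$.
\item If $\alpha<\frac13$, or if $\alpha<\frac12$ and $n\ge2p-1$, then \eqref{eq:trip} holds on all of $\mathcal T$ for large $b$.
\end{enumerate}
\end{corollary}

\section{Conclusions and future work}
At almost every point of every symplectic Stiefel manifold, exact feasibility costs asymptotically the fraction $1-\theta$ of the digits. No algorithm can do better. For $n=2000$, the dimension used in \cite{Zim}, the values $p=200$, $800$ and $2000$ give $\theta\approx0.95$, $0.75$ and $0.50$. These are limits for $b\to\infty$. We have not estimated how the constants depend on the dimension, so the figures are not predictions for double precision.

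Two questions remain open. The proof of Theorem \ref{thm:main} does not provide an efficient method for finding the nearby exact point, and Alg.~\ref{alg:round} guarantees only the exponent $\frac12$. Furthermore, for $n<2p-1$, which includes the symplectic groups with $n\ge2$, the worst-case exponent is only located between $\frac13$ and $\frac12$.

\end{document}
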